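# A Lower Bound on the Integrality Gap for Single Sink Buy-at-Bulk Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract** The deterministic sampling algorithm of Van Zuylen (Algorithmica 60:110–151, 2011) for the single sink buy-at-bulk problem shows that a natural linear programming relaxation has integrality gap at most 27.72. To our knowledge, the best lower bound on this gap has been the factor 2 inherited from the Steiner tree problem. We construct instances, with a growing number of cable types, that show the gap is at least $\lambda=3.3044\ldots$, the root greater than 2 of $2\lambda-1=\lambda\ln(\lambda^2/2)$. The bound holds with unit weights, and also for the bidirected version of the relaxation. In our instances, consecutive cable types have very different capacities but almost the same price per unit of capacity. For this class of instances we prove a matching upper bound: the gap tends to exactly $\lambda$ as the capacity ratios tend to infinity and the price ratios tend to 1.

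**Keywords** Integrality gap · Buy-at-bulk · Network design

## 1 Introduction

An approximation guarantee that is proved against a linear programming (LP) relaxation cannot be smaller than the integrality gap of that relaxation. Van Zuylen [15] derandomizes several Sample-Augment algorithms by means of LP relaxations. The largest guarantee she obtains is 27.72, for the single sink buy-at-bulk problem. It is proved against a relaxation that she calls SSBaB-LP. We ask how far any analysis based on this relaxation can go.

In the single sink buy-at-bulk problem, the input consists of an undirected graph $G=(V,E)$ with edge lengths $c_e\ge0$, a sink $t$, and sources $s_1,\dots,s_n$ with weights $w_j>0$. There are $K$ cable types, and type $k$ has capacity $u_k$ and costs $\sigma_k$ per unit length. We look for a cheapest installation of cables that allows all sources to send their weight to $t$ at the same time. Flows may be split, and an edge may receive any number of cables. We call $\rho_k=\sigma_k/u_k$ the *unit price* of type $k$.

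As an example, suppose the sources are the leaves of a tree, and that the weight gathered at height $r$ fills a cable with unit price $1/r$. Climbing from height $x$ to height $z$ then costs $\ln(z/x)$ per unit of weight. We will replace the tree by many interlinked copies of itself, so that a fractional solution still pays this amount. An integer solution will not be able to merge its flows gradually. Once it has formed a large bundle inside the network, it must return to a source before it can merge that bundle much further.

Its best strategy is then as follows. It starts at a source with unit price $1/x$, and climbs to height $y$, where it merges. It continues to height $z$, and descends to a source, where it merges again. This costs
$$\frac yx+\frac{2z-y}{y},$$
and the smallest possible ratio of this expression to $\ln(z/x)$ is $\lambda$.

### 1.1 Related Work

Guha, Meyerson and Munagala [9] gave the first constant factor approximation algorithm for the problem. The Sample-Augment algorithm of Gupta, Kumar, Pál and Roughgarden [10] was improved to a guarantee of 24.92 by Grandoni and Italiano [5], and to 20.41 by Grandoni and Rothvoß [6]. These two guarantees are stated with respect to the integer optimum. Grandoni and Rothvoß [7] also show that the special case of rent-or-buy is hard to approximate within 1.278, under a standard complexity assumption.

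Talwar [13] bounds the gap of a different relaxation, due to Garg et al. [2], by 216. The bound of 27.72 for SSBaB-LP is from [15]. With a single cable type of large capacity, SSBaB-LP is the undirected cut relaxation for the Steiner tree problem, whose gap is 2. We do not know of a better lower bound in the literature.

Gaps larger than 2 are known for related problems. Könemann et al. [11] prove a lower bound of $9/4$ for prize-collecting Steiner forest. Gholami and Hajiaghayi [3] prove a logarithmic lower bound for *nonuniform* single sink buy-at-bulk, in which every edge has its own prices. In our setting the same cables are available on all edges.

The closest ancestor of our construction is the directed Steiner tree instance of Zosin and Khuller [16], which Li and Laekhanukit [12] composed recursively. We borrow from it the idea that terminals share an edge labeled by a set that contains them, after which each terminal removes itself from the label. Those instances depend on the directions of the arcs. In an undirected graph a solution can move backwards, and it can relocate weight from one source to another. Our construction is designed to withstand both.

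### 1.2 Our Results

We show that the integrality gap of SSBaB-LP is at least $\lambda>3.304$. Hence no choice of samples, cable selection rule or rounding method gives a guarantee below $\lambda$ with respect to this relaxation. The fractional solution never lets flows in opposite directions share a cable, so the bound also holds for the bidirected relaxation.

We call an instance *$\varepsilon$-gradual* if every weight is a multiple of $u_1$ and, for $k=1,\dots,K-1$,
$$u_{k+1}\ge u_k/\varepsilon\qquad\text{and}\qquad \rho_k/(1+\varepsilon)\le\rho_{k+1}\le\rho_k .$$
Our instances can be made $\varepsilon$-gradual for any $\varepsilon>0$. We prove that the gap of every $\varepsilon$-gradual instance is at most $\lambda+O(\varepsilon^{1/3})$, whatever the graph and the number of cable types. This is a statement about the gap, and we make no claim about the running time of the rounding procedure. Table 1 lists the bounds.

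**Table 1** Bounds on the integrality gap of SSBaB-LP

| Instances | Prev. lower bound | Our lower bound | Prev. upper bound | Our upper bound |
|---|---|---|---|---|
| All | 2 | $\lambda=3.3044\ldots$ | 27.72 [15] | – |
| $\varepsilon$-gradual | – | $\lambda$ | 27.72 [15] | $\lambda+O(\varepsilon^{1/3})$ |

The upper bound uses several known ideas: aggregation in stages [9], sampling of sources [10], geometric thresholds with a random offset [1, 4], the test of opening one more facility [8], and the bound on the expected number of points that precede the first sampled one [14]. The new step is to alternate between sampled hubs and optimized hubs, and to charge two consecutive stages to one path of the fractional solution.

In Sect. 2 we give the relaxation and state our theorems. Section 3 contains the lower bound, and Sect. 4 the upper bound for gradual instances. We mention some open questions in Sect. 5.

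## 2 General Framework

We use the relaxation in the form of [15, Sect. 4.3], that is, with the original cable parameters. The variable $z_e^k$ is the number of cables of type $k$ on edge $e$, and $x_e^{j,k}$ is the flow of source $s_j$ on these cables. We write $\delta(S)$ for the set of edges with exactly one endpoint in $S$.

$$
\begin{aligned}
\min\quad&\sum_{e\in E}\sum_{k}\sigma_kc_ez_e^k\\
\text{(SSBaB-LP)}\qquad\text{s.t.}\quad&\sum_{e\in\delta(S)}\sum_k x_e^{j,k}\ge w_j&&\text{for all } j \text{ and } S\subset V \text{ with } s_j\in S,\ t\notin S,\\
&\sum_j x_e^{j,k}\le u_kz_e^k&&\text{for all } e,k,\\
&0\le x_e^{j,k}\le w_jz_e^k&&\text{for all } e,j,k.
\end{aligned}
$$

Let $LP$ be its optimal value, and let $OPT$ be the cost of an optimal integer solution.

The function $2x-1-x\ln(x^2/2)$ is decreasing for $x>\sqrt2$, and it changes sign between $3.304$ and $3.305$. We let $\lambda$ be this root, so that
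$$2\lambda-1=\lambda\ln(\lambda^2/2).\tag{1}$$

**Theorem 1** *For every $\varepsilon>0$ and every $\gamma<\lambda$, there is an $\varepsilon$-gradual instance with unit weights for which $OPT>\gamma\, LP$.*

**Theorem 2** *Let $0<\varepsilon\le 1/8$. Every $\varepsilon$-gradual instance satisfies $OPT\le(\lambda+O(\varepsilon^{1/3}))\,LP$, where the hidden constant is absolute.*

We need two simple lemmas, of which the second is standard.

**Lemma 3** *For all $y,y'>0$ we have $y+y'-1\ge\lambda\ln(yy'/2)$.*

*Proof* The inequality $\ln(y/\lambda)\le y/\lambda-1$ gives $y\ge\lambda+\lambda\ln(y/\lambda)$, and likewise for $y'$. Hence $y+y'-1\ge 2\lambda-1+\lambda\ln(yy'/\lambda^2)$, and the lemma follows from (1). □

A *routing tree* is a tree in $G$ that contains $t$ and all sources, with its edges directed towards $t$. The *load* $W_e$ of an edge is the total weight of the sources whose path to $t$ uses it.

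**Lemma 4** *Let $f$ be concave and nondecreasing, with $f(0)=0$ and $f(u_k)\le\sigma_k$ for all $k$. Then some routing tree satisfies $\sum_e c_ef(W_e)\le OPT$.*

*Proof* Since $f$ is subadditive and nondecreasing, cables of total capacity at least $x$ cost at least $f(x)$ per unit length. The net flow $\phi$ of an optimal solution therefore satisfies $\sum_ec_ef(\phi_e)\le OPT$.

In the bidirected graph, $\phi$ is a nonnegative circulation plus a convex combination of basic feasible flows. By monotonicity and concavity, one of these basic flows is no more expensive than $\phi$. Its support is a forest. Since $t$ is the only sink, it is a routing tree. □

## 3 Instances with a Large Integrality Gap

We fix a rational $q\in(1,2]$ and integers $L\ge1$ and $B\ge4$. In the end we will let first $B\to\infty$, then $L\to\infty$, and then $q\to1$. In this section the cable types are numbered $0,\dots,L$.

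### 3.1 The Construction

Let $N_L=1$, and for $i=L,\dots,1$ let
$$b_i=BN_i^{\,i},\qquad N_{i-1}=b_iN_i .$$
Let $\mathcal T$ be the rooted tree with its root at level $L$ and its leaves at level 0, in which every node of level $i\ge1$ has $b_i$ children. There are $N_i$ nodes of level $i$, and each has $n_i=b_1\cdots b_i$ leaves below it, where $n_0=1$. The number of leaves is $n=n_iN_i$. We speak of *nodes* of $\mathcal T$ and of *vertices* of $G$.

A *state* $g$ specifies a linear order on the children of every internal node of $\mathcal T$. A node is *first* in $g$ if it precedes all its siblings; the root is always first. For $m<i\le L$, a node of level $m$ is *$i$-early* in $g$ if it occupies one of the first $b_{m+1}/N_i$ positions among the children of its parent. This number is a positive integer, because $N_i$ divides $N_{m+1}$.

Thus exactly a $1/N_i$ fraction of each such set of siblings is $i$-early. A node of level less than $i$ that is first is $i$-early, and an $i$-early node is $i'$-early for all $i'\ge i$.

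The instance is given in Fig. 1. It resembles a lamplighter graph: a walk moves in $\mathcal T$ and carries a state, and at higher levels it may make larger changes to the state.

> **Instance**$(q,L,B)$
>
> 1. (*Vertices*) Every leaf of $\mathcal T$ is a source of weight 1 and has level 0. For every node $v$ of level $i\ge1$ and every state $g$, there is an *inner vertex* $(v,g)$ of level $i$. The sink $t$ has level $L+1$. Let $r_0=0$ and $r_i=q^i$ for $i\ge1$.
> 2. (*Long edges*) A source $j$ is joined to $(\mathrm{parent}(j),g)$ if $j$ and all its ancestors are first in $g$. An inner vertex $(v,g)$ is joined to $(\mathrm{parent}(v),g)$, or to $t$ if $v$ is the root. An edge between levels $i$ and $i+1$ has length $r_{i+1}-r_i$.
> 3. (*Short edges*) Let $v$ have level $i\geq 1$. Then $(v,g)$ and $(v,g')$ are joined by an edge of length $1/L^2$ if $g'$ arises from $g$ by swapping two $i$-early siblings that are proper descendants of $v$.
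> 4. (*Cables*) Let $u_0=1$ and $u_i=Bn_{i-1}$ for $1\le i\le L$. Let $\rho_i=q^{-i}$ and $\sigma_i=\rho_iu_i$.

**Fig. 1** The instance for Theorem 1

Note that $u_{i+1}\ge Bu_i$, and hence $\sigma_{i+1}\ge2\sigma_i$. The instance is $\varepsilon$-gradual if $q\le1+\varepsilon$ and $B\ge1/\varepsilon$. If the lengths are required to satisfy the triangle inequality, we pass to the metric closure. This does not change $OPT$ and does not increase $LP$.

When a source $j$ is fixed, we denote its ancestor of level $m$ by $v_m$, with $v_0=j$.

### 3.2 A Fractional Solution

**Lemma 5** $LP\le\big((L+1)(q-1)+2\big)\,n$.

*Proof* For a source $j$ and $0\le i\le L$, let $\Gamma_i(j)$ be the set of states in which $v_0,\dots,v_{i-1}$ are $i$-early and $v_i,\dots,v_L$ are first. Its size $\gamma_i$ does not depend on $j$. We define a random path from $j$ to $t$ that goes from level $i$ to level $i+1$ in a state that is uniformly distributed on $\Gamma_i(j)$.

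The path starts with the edge to $(v_1,g)$, for a uniformly random $g\in\Gamma_0(j)$. Suppose it has arrived at level $i\le L$ in a uniformly random state of $\Gamma_{i-1}(j)$. The nodes $v_0,\dots,v_{i-1}$ are $i$-early in this state. For $m=0,\dots,i-1$, the path picks one of the $i$-early positions uniformly at random, and swaps $v_m$ with the sibling in that position. This takes one short edge, or none if $v_m$ is already there.

For given old and new positions, the swap is a bijection between the orders that have $v_m$ in the old position and those that have it in the new one. The resulting state is therefore uniform on $\Gamma_i(j)$. The path now takes the long edge to level $i+1$.

For a long edge $e$ between levels $i$ and $i+1$, let $x_e^{j,i}$ be the probability that the path of $j$ uses $e$. It is either 0 or $1/\gamma_i$. If $i=0$, it is positive for one source. If $i\ge1$ and the lower endpoint of $e$ is $(v,g)$, it can be positive only if $v$ and its ancestors are first in $g$. In that case the number of sources for which it is positive is exactly
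$$\prod_{m=1}^{i}\frac{b_m}{N_i}=\frac{n_{i-1}b_i}{N_i^{\,i}}=u_i .$$
We set $z_e^i=1/\gamma_i$ on all long edges between levels $i$ and $i+1$ that are used. The second and third sets of constraints hold on these edges, and the cost is $\rho_i$ per unit of flow and length.

For a short edge $e$, we let $x_e^{j,0}$ be the probability that the path of $j$ uses $e$, and we set $z_e^0=\sum_jx_e^{j,0}$. All other variables are 0. The cut constraints hold, since every path ends at $t$.

A path uses at most $L^2$ short edges, so the cost per source is at most
$$1+\sum_{i=0}^L\rho_i(r_{i+1}-r_i)=1+q+L(q-1).\qquad\square$$

### 3.3 The Cost of an Integer Solution

We apply Lemma 4 to the function
$$f(x)=\frac1q\left(\rho_Lx+\sum_{i=1}^{L-1}(\rho_i-\rho_{i+1})\min\{x,u_i\}\right).$$
If we bound the minimum by $u_i$ for $i<k$ and by $x$ otherwise, we get for every $k=0,\dots,L$ that
$$qf(x)\le\rho_kx+(1-1/q)\sum_{i<k}\sigma_i\le\rho_kx+(q-1)\sigma_k .\tag{2}$$
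In particular, $f(u_k)\le\sigma_k$. We fix a routing tree with $C:=\sum_ec_ef(W_e)\le OPT$.

Let $P_j$ be the path from source $j$ to $t$ in this tree. The *charge* of $j$ is $\sum_{e\in P_j}c_ef(W_e)/W_e$, and the charges add up to $C$.

For $0\le i<L$, we call a vertex other than $t$ *$i$-heavy* if the tree edge leaving it has load at least $u_{i+1}=Bn_i$. No vertex is $L$-heavy. Loads do not decrease along a path, so all vertices after an $i$-heavy one, except $t$, are $i$-heavy. By the definition of $f$, for $0\le i\le L$,
$$f(W_e)/W_e\ge q^{-i-2}\quad\text{if $e$ leaves a vertex that is not $i$-heavy.}\tag{3}$$

We say that $(v,g)$ *lies below* a node $v'$ if $v$ is $v'$ or a descendant of $v'$, and we use the same term for sources. A source $j$ is *typical* if the following hold for every $0\le i<L$ and every $i$-heavy vertex $x$:

(i) $x$ does not lie below $v_i$.

(ii) The tree edge leaving $x$ is not a short edge that swaps $v_i$ with a sibling.

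(iii) If $x=(v,g)$ is an inner vertex, then none of $v_0,\dots,v_{i-1}$ is $i$-early in $g$.

**Lemma 6** *There is a number $\Lambda$, depending only on $q$ and $L$, such that if $C\le\lambda(L+1)n\ln q$, then all but $\Lambda n/B$ sources are typical.*

*Proof* Let $\kappa>0$ be the smallest edge length, which depends only on $q$ and $L$. By (3) with $i=L$, the edge leaving an $i$-heavy vertex contributes at least $\kappa q^{-L-2}Bn_i$ to $C$. Hence there are at most $\Lambda'n/(Bn_i)$ such vertices, where $\Lambda'=\lambda(L+1)q^{L+2}(\ln q)/\kappa$.

Consider one $i$-heavy vertex. It lies below at most one node of level $i$, so it violates (i) for at most $n_i$ sources. A swap involves two nodes, so it violates (ii) for at most $2n_i$ sources. For each $m<i$ and each state, exactly $n/N_i=n_i$ sources have an $i$-early ancestor of level $m$. So it violates (iii) for at most $i\,n_i$ sources.

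Summing over the $i$-heavy vertices and over $i$, we see that $\Lambda=L(L+2)\Lambda'$ suffices. □

**Lemma 7** *The charge of a typical source is at least $q^{-2}\lambda\big((L+1)\ln q-\ln2\big)$.*

*Proof* Let $j$ be typical. We cut $P_j$ at every source that it visits, and call the pieces *excursions*. The last excursion ends at $t$, and the others end at a source.

Consider an excursion. Let $a$ be the highest level that $P_j$ has visited up to the start of the excursion, and let $a'$ be the highest level on the excursion. We only count excursions with $a'>a$. Over these excursions, the differences $a'-a$ add up to $L+1$.

We claim that there is an $i$ with $a\le i\le a'$ such that the excursion contributes at least
$$q^{-2}\big(q^{i-a}+\beta q^{a'-i}-1\big)\tag{4}$$
to the charge, where $\beta=1$ for the last excursion and $\beta=2$ for the others.

The excursion has length at least $\beta q^{a'}$. If none of its edges leaves an $a$-heavy vertex, then (3) gives the claim with $i=a$.

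Otherwise $a<L$. Let $x$ be the first $a$-heavy vertex of the excursion, and let $i\le L$ be the highest level of the excursion up to and including $x$. As long as $P_j$ has visited no level above $a$, all its vertices lie below $v_a$. By (i) we therefore have $i>a$, and $x$ is an inner vertex.

We now follow the position of $v_a$ among its siblings. The excursion starts at a source that lies below $v_a$, so $v_a$ is first in the state of its first inner vertex. Every swap before $x$ is made at a level of at most $i$, and thus exchanges two $i$-early nodes. It follows that $v_a$ is $i$-early in the state of $x$.

All edges after $x$ leave $a$-heavy vertices, so by (ii) none of them moves $v_a$. Hence $v_a$ is $i$-early at $x$ and at all later inner vertices of the excursion. By (iii), none of these vertices is $i$-heavy; for $i=L$ this holds by definition.

We split the excursion at its first visit to level $i$. The first part has length at least $q^i$, and its edges leave vertices that are not $a$-heavy. The second part has length at least $\beta q^{a'}-q^i$, and its edges leave vertices that are not $i$-heavy. Now (3) gives (4).

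By Lemma 3, the expression (4) is at least $q^{-2}\lambda\big((a'-a)\ln q+\ln(\beta/2)\big)$. The lemma follows by summing over the excursions. □

*Proof of Theorem 1* Let $L$ be so large that $q^{L+1}>2$, and let $B>\Lambda$. Either $C>\lambda(L+1)n\ln q$, or Lemmas 6 and 7 apply. In both cases
$$OPT\ge C\ge\Big(1-\frac{\Lambda}{B}\Big)q^{-2}\lambda\big((L+1)\ln q-\ln2\big)\,n .$$
We divide by the bound of Lemma 5. As $B\to\infty$ and then $L\to\infty$, the quotient tends to
$$\lambda\,\frac{\ln q}{q^2(q-1)} ,$$
and this tends to $\lambda$ as $q\to1$. In this process we may require $q\le1+\varepsilon$ and $B\ge1/\varepsilon$. □

*Remark 8* The lower bound carries over to two other formulations.

In the bidirected relaxation, each edge is replaced by two arcs with their own variables. The solution of Lemma 5 remains feasible at the same cost, because it uses long edges only upwards and pays for all flow on short edges.

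In the second formulation, carrying $x>0$ units on type $k$ costs $\sigma_k'+\rho_kx$ per unit length. The relaxation has objective $\sum_{e,k}c_e(\sigma'_kz_e^k+\rho_k\sum_jx_e^{j,k})$ and omits the second set of constraints. If we take $\sigma'_k=(q-1)\sigma_k$, the cost of our fractional solution grows by a factor $q$. By (2), the function $f$ is still a lower bound on the cost of an edge, so the gap is again at least $\lambda$.

The relaxation of [2, 13] also restricts the order of the cable types along a flow path. Our fractional solution returns to type 0 on short edges, and we make no claim about that relaxation.

## 4 A Matching Upper Bound for Gradual Instances

We now show that the strategy described in the introduction can be carried out in every gradual instance. In Sect. 4.1 we describe the rounding procedure and derive Theorem 2 from three lemmas. The lemmas are proved in Sect. 4.2.

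### 4.1 Alternating Sampled and Optimized Hubs

Fix an $\varepsilon$-gradual instance with $\varepsilon\le1/8$, and let $\eta=\varepsilon^{1/3}$. We contract edges of length 0, and regard every other edge as a segment of length $c_e$. We write $\ell(p,p')$ for the distance between two points.

We may gather weight at interior points of edges. Indeed, if an edge is subdivided, the net flow is the same on all its pieces. The cables of the piece that is cheapest per unit length can then be used on the whole edge.

Let $Q=\lambda^2/2$, and let $\xi\in[0,1)$ be a parameter. We define decreasing prices $\tau_m$, $m\in\mathbb Z$, by $\tau_0=Q^\xi$ and
$$\tau_{m-1}=\lambda\tau_m\ \text{ if $m$ is odd},\qquad\tau_{m-1}=\tfrac\lambda2\,\tau_m\ \text{ if $m$ is even}.$$
Let $m_0$ be the largest index with $\tau_{m}\ge\rho_1$, and let $m_1$ be the largest index with $\tau_m\ge\rho_K$. For $m_0\le m\le m_1$, let $k(m)$ be the smallest $k$ with $\rho_k\le\tau_m$. For $m>m_1$, let $k(m)=K$. We write $U_m=u_{k(m)}$. Then $k(m_0)=1$, and since the instance is gradual,
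$$\tau_m<(1+\varepsilon)\rho_{k(m)}\quad\text{for all } m>m_0.\tag{5}$$

We will choose finite sets of *hubs* $H_m$ that contain $t$, in order of decreasing $m$. For $m>m_1$ we let $H_m=\{t\}$ and $\Phi_m(p)=\tau_m\ell(p,t)$. In general,
$$\Phi_m(p)=\min_{h\in H_{m+1}}\big(\tau_m\ell(p,h)+\Phi_{m+1}(h)\big),\tag{6}$$
and we let $h_m(p)$ be a minimizer. So $\Phi_m(p)$ is the price of sending one unit from $p$ to $t$, starting in stage $m$.

The function $\Phi_m$ is nonnegative and $\tau_m$-Lipschitz, and it vanishes at $t$. Let $\Delta_m=\Phi_m-\Phi_{m+1}$. Since $\Phi_{m+1}$ is $\tau_{m+1}$-Lipschitz and $\tau_{m+1}\le\frac23\tau_m$, we have
$$\Delta_m(p)\ge(\tau_m-\tau_{m+1})\,\ell(p,h_m(p))\ge\tfrac13\tau_m\,\ell(p,h_m(p)).\tag{7}$$
Moreover, $\Delta_m$ vanishes on $H_{m+1}$. The procedure is given in Fig. 2.

> **SSBaB-Alternate**$(\xi)$
>
> For $m=m_1,m_1-1,\dots,m_0+1$:
>
> 1. (*Sampling Step*, $m$ even) Mark each source $s_j$ independently with probability $\min\{1,\eta w_j/U_m\}$. Let $H_m$ consist of $t$ and the marked sources.
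> 2. (*Location Step*, $m$ odd) Let $H_m$ be a finite set of points $H\ni t$ that minimizes
> $$\sum_jw_j\min_{h\in H}\big(\tau_{m-1}\ell(s_j,h)+\Phi_m(h)\big)+\frac{U_m}{\eta}\sum_{h\in H}\Delta_m(h).$$
>
> Let $H_{m_0}$ consist of $t$ and all sources. For $m=m_0,\dots,m_1$:
>
> 3. (*Routing Step*) Move the weight $W$ located at each $h\in H_m$ along a shortest path to $h_m(h)$, and install $\lceil W/U_m\rceil$ cables of type $k(m)$ on this path.

**Fig. 2** The rounding procedure for gradual instances

The minimum in the Location Step is attained. It suffices to consider $t$ together with one point per source, and the objective is continuous on a compact space of such tuples. After stage $m_1$ all weight is at $t$, so the solution is feasible.

In the next three lemmas, $\xi$ is fixed. The first says that rounding up the numbers of cables costs little.

**Lemma 9** *The expected cost of the solution is at most $(1+21\eta)\,\mathbb E\big[\sum_jw_j\Phi_{m_0}(s_j)\big]$.*

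Let $(x,z)$ be an optimal solution to SSBaB-LP, and let
$$X_k=\sum_ec_e\sum_jx_e^{j,k},\qquad Z_k=\sum_ec_ez_e^k .$$
By the second set of constraints, $\sum_k\rho_kX_k\le\sum_k\sigma_kZ_k=LP$.

The capacities $\sum_kx_e^{j,k}/w_j$ support a unit flow from $s_j$ to $t$. We decompose it into simple paths, pick one at random according to its flow value, and label each of its edges $e$ with type $k$ with probability proportional to $x_e^{j,k}$. This gives a random labeled path $P_j$, independent of the hubs, with
$$\mathbb P[e\in P_j\text{ and $e$ has label }k]\le x_e^{j,k}/w_j\le z_e^k.\tag{8}$$

For $m>m_0$ we associate with $s_j$ the open region
$$
\Omega_j^m=\begin{cases}
\{p:\ \tau_{m-1}\ell(s_j,p)+\Phi_m(s_j)<\Phi_{m-1}(p)\}&\text{if $m$ is even},\\[2pt]
\{p:\ \tau_{m-1}\ell(s_j,p)+\Phi_m(p)+\eta\Delta_m(p)<\Phi_{m-1}(s_j)\}&\text{if $m$ is odd},
\end{cases}
$$
and we let $\Omega_j^{m_0}=\emptyset$. For even $m$, the region consists of the points that would prefer $s_j$ to their hub. For odd $m$, it consists of the points that $s_j$ would prefer to its hub by some margin. No region contains $t$.

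For odd $m$, let $\theta_j^m$ be the length of $P_j$ up to its first point outside $\Omega_j^m$. For even $m>m_0$, let $\theta_j^m$ be the length of $P_j$ up to its first point outside $\Omega_j^m\cup\Omega_j^{m-1}$. Finally, let $a_m=\lambda-1$ for odd $m$, and $a_m=\lambda$ for even $m$.

**Lemma 10** *For every source $s_j$ we have $\Phi_{m_0}(s_j)\le(1+\eta)\sum_{m>m_0}a_m\tau_m\theta_j^m$.*

**Lemma 11** *For every $m>m_0$,*
$$\mathbb E\Big[\sum_jw_j\theta_j^m\Big]\le\sum_{k\le k(m)}X_k+\frac{2U_m}{\eta^2}\sum_{k>k(m)}Z_k .$$

*Proof of Theorem 2* By the three lemmas, for every $\xi$ we have $OPT\le(1+21\eta)(1+\eta)(A+A')$, where
$$A=\sum_kX_k\sum_{m>m_0:\,k(m)\ge k}a_m\tau_m,\qquad A'=\frac2{\eta^2}\sum_kZ_k\sum_{m>m_0:\,k(m)<k}a_m\tau_mU_m .$$

We first bound $A'$. Only indices $m\le m_1$ occur in it, and for these we have $\rho_{k(m)}\le\tau_m<(1+\varepsilon)\rho_{k(m)}$. Hence $\tau_mU_m\le(1+\varepsilon)\sigma_{k(m)}$. Since $\lambda/2>1+\varepsilon$, the types $k(m)$ are distinct. Furthermore, $\sigma_{k-1}\le\varepsilon(1+\varepsilon)\sigma_k$, which gives $\sum_{k'<k}\sigma_{k'}\le2\varepsilon\sigma_k$. Therefore
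$$A'\le\frac{4\lambda(1+\varepsilon)\varepsilon}{\eta^2}\sum_k\sigma_kZ_k\le15\eta\,LP .$$

To bound $A$, we choose $\xi$ uniformly at random. The prices with even index form a geometric sequence with ratio $Q$ and a uniform offset, and so do the prices with odd index. For either sequence and any $y>0$, the expected sum of the terms smaller than $y$ is
$$\int_{-\infty}^{\log_Qy}Q^s\,ds=\frac{y}{\ln Q}.$$
By (5), if $m>m_0$ and $k(m)\ge k$, then $\tau_m<(1+\varepsilon)\rho_k$. Using (1), we find that the expectation of $A$ is at most
$$(1+\varepsilon)\frac{2\lambda-1}{\ln Q}\sum_k\rho_kX_k\le(1+\varepsilon)\lambda\,LP .$$
Hence $OPT\le(1+21\eta)(1+\eta)\big((1+\varepsilon)\lambda+15\eta\big)LP$. □

### 4.2 Proofs of Lemmas 9, 10 and 11

*Proof of Lemma 9* Moving weight $W$ in stage $m$ costs at most $\tau_m(W+U_m)$ per unit length. In stage $m_0$ the term $U_m$ can be dropped, because the weights are multiples of $u_1$. By (6) and (7), the total cost is at most
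$$\sum_jw_j\Phi_{m_0}(s_j)+3\sum_{m=m_0+1}^{m_1}U_m\sum_{h\in H_m}\Delta_m(h).\tag{9}$$

We fix $m$ and condition on the hubs with index greater than $m$. This determines $\Phi_m$ and $\Delta_m$. If $m$ is even, the expectation of $U_m\sum_{h\in H_m}\Delta_m(h)$ is at most $\eta\sum_jw_j\Delta_m(s_j)$, by the choice of the marking probabilities.

If $m$ is odd, we compare $H_m$ with the candidate $H=H_{m+1}$ in the Location Step. For this candidate the second sum in the objective vanishes. Taking $h=h_m(s_j)$ and using (7), we see that the minimum for $s_j$ is at most
$$\Phi_m(s_j)+(\lambda-1)\tau_m\,\ell(s_j,h_m(s_j))\le\Phi_m(s_j)+7\Delta_m(s_j).$$
For every $H$, this minimum is at least $\Phi_m(s_j)$, because $\Phi_m$ is $\tau_m$-Lipschitz. It follows that
$$U_m\sum_{h\in H_m}\Delta_m(h)\le7\eta\sum_jw_j\Delta_m(s_j).$$

We substitute these bounds into (9), and note that $\sum_{m>m_0}\Delta_m(s_j)\le\Phi_{m_0}(s_j)$. □

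*Proof of Lemma 10* Let $m>m_0$ be even, and write $\theta=\theta_j^{m-1}$ and $\theta'=\theta_j^m$. Then $\theta\le\theta'$. Let $p$ and $p'$ be the points reached on $P_j$ after length $\theta$ and $\theta'$, respectively.

Since $p'\notin\Omega_j^m$, we have $\Phi_{m-1}(p')\le\tau_{m-1}\theta'+\Phi_m(s_j)$. The Lipschitz property of $\Phi_{m-1}$ gives
$$\Phi_{m-1}(p)\le\tau_{m-1}(2\theta'-\theta)+\Phi_m(s_j).\tag{10}$$

If $m=m_0+1$, then $\theta=0$ and $p=s_j$. In this case (10) says that $\Phi_{m_0}(s_j)-\Phi_m(s_j)\le\lambda\tau_m\theta_j^m$.

Now suppose $m\ge m_0+2$. Since $\Phi_m(p)\ge\Phi_m(s_j)-\tau_m\theta$, inequality (10) implies $\Delta_{m-1}(p)\le2\tau_{m-1}\theta'$. Since $p\notin\Omega_j^{m-1}$, we have
$$\Phi_{m-2}(s_j)\le\tau_{m-2}\theta+\Phi_{m-1}(p)+\eta\Delta_{m-1}(p).$$
Combining these inequalities, we obtain
$$
\begin{aligned}
\Phi_{m-2}(s_j)-\Phi_m(s_j)&\le(\tau_{m-2}-\tau_{m-1})\theta+2(1+\eta)\tau_{m-1}\theta'\\
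&=(\lambda-1)\tau_{m-1}\theta_j^{m-1}+(1+\eta)\lambda\tau_m\theta_j^m .
\end{aligned}
$$
The lemma follows by summing over all even $m>m_0$, because $\Phi_m(s_j)\to0$ as $m\to\infty$. □

*Proof of Lemma 11* By (8), the edges with label at most $k(m)$ contribute at most $\sum_{k\le k(m)}X_k$ to the expectation. If $m>m_1$, there are no other labels. So we assume $m\le m_1$.

For a point $p$, let $\omega_m(p)$ be the total weight of the sources $s_j$ with $p\in\Omega_j^m$. We claim that
$$\mathbb E[\omega_m(p)]\le U_m/\eta^2\quad\text{for all } m_0<m\le m_1.\tag{11}$$

Let $m$ be even, and condition on the hubs with index greater than $m$. We number the sources in nondecreasing order of $\tau_{m-1}\ell(s_j,p)+\Phi_m(s_j)$, and let $\pi_j$ be the probability that $s_j$ is marked. By (6), $p\in\Omega_j^m$ implies that none of $s_1,\dots,s_j$ is marked. If $\pi_j<1$, then $w_j=\pi_jU_m/\eta$. Hence the conditional expectation of $\omega_m(p)$ is at most
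$$\sum_jw_j\prod_{i\le j}(1-\pi_i)\le\frac{U_m}\eta\sum_j\pi_j\prod_{i<j}(1-\pi_i)\le\frac{U_m}\eta .$$

Let $m$ be odd, and suppose $\omega_m(p)>0$. Adding $p$ to $H_m$ would decrease the first term of the objective in the Location Step by strictly more than $\eta\Delta_m(p)\omega_m(p)$. It would increase the second term by at most $U_m\Delta_m(p)/\eta$. Since $H_m$ is optimal, we must have $\Delta_m(p)>0$ and $\omega_m(p)<U_m/\eta^2$. This proves (11).

Apart from its endpoint, the initial part of $P_j$ of length $\theta_j^m$ lies in $\Omega_j^m\cup\Omega_j^{m-1}$. The paths are independent of the regions. By (8), (11) and $U_{m-1}\le U_m$, an edge $e$ with label $k>k(m)$ therefore contributes at most
$$z_e^k\int_{p\in e}\mathbb E\big[\omega_m(p)+\omega_{m-1}(p)\big]\,dp\le\frac{2U_m}{\eta^2}\,c_ez_e^k$$
to the expectation. Summing over $e$ and over $k>k(m)$ completes the proof. □

## 5 Conclusion

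We have shown that the integrality gap of SSBaB-LP is at least $\lambda=3.3044\ldots$, and that $\lambda$ is the limit of the gap on $\varepsilon$-gradual instances as $\varepsilon\to0$.

For arbitrary instances the gap lies between $\lambda$ and 27.72, and its exact value remains open. By Theorem 2, a family of instances that improves on our bound cannot be arbitrarily gradual. It could, for example, exploit the cost of partly filled cables, which is negligible in our construction.

Our instances are very large and use many cable types. We do not know whether the gap exceeds 2 for the single source rent-or-buy problem. It would also be interesting to know whether the restriction on the order of the cable types in [2, 13] lowers the gap for gradual instances.
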